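# Sugeno Integrals under Approximate Dominance Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Prade and Sabbadin showed that a complete, monotone and nontrivial preference over acts is represented by a Sugeno integral when it satisfies two restricted dominance axioms. This paper determines how far their theorem survives when the two axioms hold only on most instances. We consider complete monotone preferences with $n$ states and $m$ strictly ranked consequences, and we count instances and comparisons uniformly. For large $m$ and $n$, we construct a preference that violates the axioms with frequency $\exp(-\Omega(\min(m,\ n/m+\ln n)))$, yet differs on a fixed proportion of comparisons from every Sugeno preference respecting the order of the consequences. We prove that this exponent is optimal up to a constant factor. When $n\ge 3m^2$, no fixed universal necessary condition written with conjunctions, disjunctions and constant acts avoids the exponential loss. A condition on bets does avoid it.

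## 1 INTRODUCTION

Since [Savage 1954], decision criteria under uncertainty have been justified by conditions on the ranking of acts. One attraction of this method is that each condition involves only a few acts, and can therefore be put to a decision-maker. In the qualitative setting, [Dubois, Prade, & Sabbadin 1998] justified the Sugeno integral in this way. Besides ranking, monotonicity and nontriviality, they require only restricted conjunctive dominance and restricted disjunctive dominance. Each of these bears on two acts and one sure consequence.

Further characterizations were given by [Marichal 2000] and [Chateauneuf, Grabisch, & Rico 2008], and extended to distributive lattices [Couceiro & Marichal 2010] and to state-dependent utilities [Couceiro et al. 2016]. All of them assume that their axioms hold without exception. An observer who samples instances can only learn that violations are rare. Approximate versions are known for Arrow's theorem ([Kalai 2002], [Mossel 2012]) and for expected utility rationalization [Echenique, Imai, & Saito 2021]. To our knowledge, neither a positive nor a negative result of this kind has been available for the Sugeno integral.

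In this paper, we ask how rare violations of the two dominance axioms can be for a decision-maker who is far from every Sugeno integral. We assume complete monotone preferences, strictly ranked consequences and uniform sampling. For a small fixed distance, with $n$ states and $m$ consequences, both large, the answer is $e^{-\Theta(\Lambda)}$, where

$$\Lambda=\Lambda(m,n)=\min\left(m,\ \frac nm+\ln n\right).$$

The dependence on $m$ is not monotone. Refining the scale of consequences first makes the axioms exponentially less informative. The worst case occurs when $m$ is about $\sqrt n$, where the frequency of violations can be $e^{-\Theta(\sqrt n)}$. Further refinement helps, and from $m=n/\ln n$ onwards violations must occur with frequency inverse polynomial in $n$.

The example is a level-dependent Sugeno integral [Mesiar, Mesiarová-Zemánková, & Ahmad 2009] that incorporates the random monotone functions of [Talagrand 1996]. The matching bound is related to the removal lemmas of [Friedgut & Regev 2018], [Lifshitz 2020] and [Alekseev & Filmus 2025]. These treat Boolean functions under a fixed number of product measures, with constants depending on the measures. Here the number of measures grows with $m$, and the way errors accumulate across them determines the answer. We first recall the axioms.

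## 2 THE DOMINANCE AXIOMS AND THEIR VIOLATION RATE

Let $S$ be a set of $n\ge2$ states and $X=\{0,\dots,m-1\}$ a chain of $m\ge3$ consequences, with $x_*=0$ and $x^*=m-1$. Acts are maps from $S$ to $X$, and a consequence is identified with its constant act. The operations $\wedge$ and $\vee$ are the pointwise minimum and maximum. The act $fAg$ equals $f$ on $A$ and $g$ elsewhere. The *level sets* of $g$ are $G_i=\{s: g(s)\ge i\}$, and similarly for other letters.

**Definition 1** *Regular preference:* a complete preorder $\preceq$ on $X^S$ such that $f\le g$ pointwise implies $f\preceq g$, and $0\prec1\prec\dots\prec m-1$.

This amounts to axioms **Sav 1**, **WS 3** and **Sav 5** of [Dubois, Prade, & Sabbadin 1998], with no two consequences indifferent.

**Definition 2** *Sugeno preference:* a preference represented by
$$u_S(g)=\max_{x\in X}\min(\mu(x),\sigma(G_x)).$$
Here $L$ is a finite chain with ends $0_L<1_L$, the maps $\mu:X\to L$ and $\sigma:2^S\to L$ are nondecreasing, $\mu(x_*)=\sigma(\emptyset)=0_L$, and $\mu(x^*)=\sigma(S)=1_L$.

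For $\lambda>0_L$, let $i(\lambda)$ be the least $i$ with $\mu(i)\ge\lambda$. Then
$$u_S(g)\ge\lambda\iff\sigma(G_{i(\lambda)})\ge\lambda.\tag{1}$$

By Theorem 1 of that paper, a regular preference is a Sugeno preference if the following hold for all acts $f,g$ and all $y\in X$. Both conditions are also necessary.

**RCD** *Restricted conjunctive dominance:* $g\succ f$ and $y\succ f$ imply $g\wedge y\succ f$.

**RDD** *Restricted disjunctive dominance:* $f\succ g$ and $f\succ y$ imply $f\succ g\vee y$.

Unless otherwise stated, $P$ refers to independent uniform choices of $f,g\in X^S$ and $y\in X$. It describes the observer's sampling and has no bearing on the decision-maker's beliefs.

**Definition 3** *Violation rate:* $\varepsilon(\preceq)$ is the probability that **RCD** or **RDD** fails at $(f,g,y)$.

**Definition 4** *Distance from the Sugeno model:* $\operatorname{dist}(\preceq,\preceq')$ is the probability that exactly one of $f\prec g$ and $f\prec' g$ holds. Its minimum over Sugeno preferences $\preceq'$ is denoted $\delta(\preceq)$.

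Up to normalization, this is the distance of [Kemeny & Snell 1962].

A family of events is *increasing* if it is closed under supersets. We write $P_p$ for the law of a random set containing each state independently with probability $p$. Thus $G_i$ has law $P_{p_i}$, where $p_i=1-i/m$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We use two standard estimates.

- A binomial variable with mean $a$ is at most $(1-t)a$ with probability at most $e^{-t^2a/2}$ (Chernoff).
- If $Z_i$ counts how many of $N$ independent identically distributed variables are at least $i$, then $\max_i|Z_i-\mathbb EZ_i|>t\sqrt N$ with probability at most $2e^{-2t^2}$ [Massart 1990].

## 3 A PREFERENCE THAT ALMOST SATISFIES THE AXIOMS

Consider a decision-maker who awards an act the highest grade $i$ that it reaches in a sufficient number of states. For a Sugeno integral, the quota cannot decrease as the grade rises. Our decision-maker does lower it, but by only half the number of states that a typical act loses from one grade to the next. When that number is large, an act that meets a high quota almost always meets the lower ones, so the leniency is seldom exposed. We add two tests that prevent a Sugeno integral from imitating this behavior at other grades.

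Throughout this section $m$ and $n$ are sufficiently large. Put
$$N=\min(m^2,\lfloor n/3\rfloor),\qquad d=\lceil m/\sqrt N\rceil,\qquad w=dN/m,$$
$$h=\lfloor m/2\rfloor,\qquad j=h-6d,\qquad k=h+6d.$$
Then $\sqrt N\le w\le2\sqrt N$, and $p_i=\frac12+O(N^{-1/2})$ for $|i-h|\le7d$. Fix disjoint sets $S_0,S_1,S_2$ of $N$ states each.

The two tests come from the next lemma. It adapts the construction of [Talagrand 1996], whose noise sensitivity was studied by [Mossel & O'Donnell 2003].

**Lemma 1** *Let $i\in\{j,k\}$ and let $S'$ be a set of $N$ states. Obtain $g'$ from a uniform act $g$ by redrawing, uniformly and independently in $I=\{i-d,\dots,i+d-1\}$, every value $g(s)\in I$ with $s\in S'$. There is an increasing family $\mathcal T$ of subsets of $S'$, containing $S'$ but not $\emptyset$, such that*
$$P(G_i\cap S'\in\mathcal T,\ G'_i\cap S'\notin\mathcal T)\ge c.$$

*Proof.* Write $p=p_i$, $E=G_i\cap S'$ and $E'=G'_i\cap S'$. The variable $|E\setminus E'|$ is binomial with mean $w/2$. By Chebyshev's inequality, with probability at least $1/2$ both $|E|$ and $|E'|$ lie within $2\sqrt N$ of $pN$, and $|E\setminus E'|\ge\sqrt N/4$. Fix such a pair.

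Let $\ell=\lceil\sqrt N\rceil$ and $t=\lceil p^{-\ell}\rceil$. Draw $t$ independent uniform $\ell$-tuples from $S'$, allowing repetitions. Let $\mathcal T$ consist of the sets that contain all entries of at least one tuple.

A tuple lies in $E$ with probability $a=(|E|/N)^\ell$, and in $E'$ with probability $a'=(|E'|/N)^\ell$. Both numbers belong to $[c/t,C/t]$. The probability $b$ that it lies in $E$ but not in $E'$ satisfies
$$a\ge b\ge a\left(1-\left(1-\tfrac1{4\sqrt N}\right)^{\ell}\right)\ge a(1-e^{-1/4}).$$
Hence $E\in\mathcal T$ and $E'\notin\mathcal T$ with probability at least $tb(1-a'-b)^{t-1}\ge c$. Averaging over $(E,E')$ shows that some choice of tuples works. □

Let $\mathcal T_j$ be given by Lemma 1 for $(j,S_1)$, and $\mathcal T_k$ for $(k,S_2)$. Since $g'$ is uniform too, each test is passed with probability at least $c$ and failed with probability at least $c$.

Set $\theta_i=N(p_h+p_i)/2$. Let $\mathcal W_0=2^S$, and define the remaining increasing families as follows.

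| Grade | $A\in\mathcal W_i$ if and only if |
|---|---|
| $1\le i<j$ | $A\ne\emptyset$ |
| $i=j$ | $\lvert A\cap S_0\rvert\ge\theta_j$ or $A\cap S_1\in\mathcal T_j$ |
| $j<i<k$ | $\lvert A\cap S_0\rvert\ge\theta_i$ |
| $i=k$ | $\lvert A\cap S_0\rvert\ge\theta_k$ and $A\cap S_2\in\mathcal T_k$ |
| $k<i<m$ | $A=S$ |

**Definition 5** *Lenient preference:* the preference represented by $u(g)=\max\{i\in X:G_i\in\mathcal W_i\}$.

For $i\ge1$, the family $\mathcal W_i$ contains $S$ but not $\emptyset$. So $u(y)=y$ for constant acts, and the lenient preference is regular.

**Lemma 2** *Suppose that $y<i$, $A\subseteq B$, $A\in\mathcal W_i$ and $B\notin\mathcal W_y$. Then $j\le y<i\le k$ and*
$$\theta_i\le|A\cap S_0|\le|B\cap S_0|<\theta_y.$$
*In particular, $|(B\setminus A)\cap S_0|<(i-y)N/(2m)$.*

*Proof.* Since $A\neq\emptyset$, we have $B\ne\emptyset$, so $y\ge j$. Since $B\ne S$, we have $A\ne S$, so $i\le k$. The inequalities follow from the table, because $i>j$ and $y<k$. □

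**Theorem 1** *There are absolute constants $\delta_0>0$ and $n_0$ such that, for all $m,n\ge n_0$, the lenient preference satisfies* **RDD** *without exception, and*
$$\varepsilon(\preceq)\le e^{-\Lambda(m,n)/32},\qquad\delta(\preceq)\ge\delta_0.$$

The proof has five steps. Write $Z_i=|G_i\cap S_0|$.

**Step 1.** *Violations are rare.* We have $u(g\vee y)=\max(u(g),y)$, which gives **RDD**. Also,
$$u(g\wedge y)=\max\{i\le y:G_i\in\mathcal W_i\}.$$
This equals $\min(u(g),y)$, and so **RCD** holds, unless $G_y\notin\mathcal W_y$ and $G_i\in\mathcal W_i$ for some $i>y$.

In that case Lemma 2 gives $j\le y<k$, and the binomial variable $Z_y-Z_i$ is below half its mean $(i-y)N/m$. For given $y$ and $i$, this has probability at most $z^{i-y}$, where $z=e^{-N/(8m)}$. For given $y$, the union over $i$ has probability at most $\min(1,z/(1-z))\le2z$. Therefore
$$\varepsilon(\preceq)\le\frac{12d}{m}\,2z\le48N^{-1/2}e^{-N/(8m)}.$$
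If $N=m^2$, this is at most $e^{-m/8}$. Otherwise $N\ge n/4$, and it is at most $e^{-(n/m+\ln n)/32}$.

**Step 2.** *Two tilted laws.* Let $J=\{h-7d,\dots,h+7d\}$. Define a product law $P^+$ on acts as follows. In each state of $S_0$, remove probability $5d/m$ evenly from the consequences below $J$, and add it evenly to those above $J$. The other states remain uniform. Define $P^-$ by the opposite transfer. Then
$$P^\pm(g(s)\ge i)=p_i\pm5d/m\qquad(s\in S_0,\ i\in J).\tag{2}$$
In each state of $S_0$, the density with respect to $P$ has mean $1$ and is $1+O(N^{-1/2})$. The full density thus has second moment $(1+O(1/N))^N\le C$. By the Cauchy–Schwarz inequality, every set $Q$ of acts satisfies
$$P^\pm(Q)\le C\sqrt{P(Q)}.\tag{3}$$

Consider the following two events, both determined on $S_0$:
$$\Omega^+=\{Z_k\ge\theta_k\},\qquad\Omega^-=\{Z_i<\theta_i\text{ for all }j\le i\le k\}.$$
Under $P^+$, the mean of $Z_k$ is $\theta_k+2w$. Under $P^-$, the mean of $Z_i$ is at most $\theta_i-2w$ for $j\le i\le k$. Massart's inequality with $t=3/2$ gives $P^\pm(\Omega^\pm)\ge3/4$. By (3), $P(\Omega^\pm)\ge c$.

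Let $U^+=\{u\ge k\}$ and $U^-=\{u\ge j\}$. The table shows that:

- on $\Omega^+$, we have $g\in U^+$ if and only if $G_k\cap S_2\in\mathcal T_k$;
- on $\Omega^-$, we have $g\in U^-$ if and only if $G_j\cap S_1\in\mathcal T_j$.

By independence, $U^+$, $U^-$ and their complements all have probability at least $c$.

**Step 3.** *A close Sugeno preference approximates both sets.* Suppose that $u_S$ represents a preference within distance $\delta$ of ours, where $\delta>0$ is a sufficiently small constant. Let $\lambda^\pm$ be the largest $\lambda\in L$ with $P(g\in U^\pm,\ u_S(g)<\lambda)\le\sqrt\delta$. Since $U^+\subseteq U^-$, we have $\lambda^-\le\lambda^+$.

By maximality and $P(U^\pm)>\sqrt\delta$, we have $P(g\in U^\pm,\ u_S(g)\le\lambda^\pm)>\sqrt\delta$. Pair any such $g$ with an act $f\notin U^\pm$ satisfying $u_S(f)\ge\lambda^\pm$. Then $f\prec g$, and $u_S$ does not reproduce this comparison. These acts $f$ must therefore have probability at most $\sqrt\delta$. It follows that $\lambda^\pm>0_L$ and
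$$P\big(U^\pm\,\triangle\,\{u_S\ge\lambda^\pm\}\big)\le2\sqrt\delta.\tag{4}$$

**Step 4.** *It must use nearly the same grades.* Put $k'=i(\lambda^+)$ and $j'=i(\lambda^-)$. Suppose that $|k'-k|\ge d$, and take $g,g'$ as in Lemma 1 for $(k,S_2)$. Then $G_{k'}=G'_{k'}$, so by (1) either both acts belong to $\{u_S\ge\lambda^+\}$ or neither does.

However, $g\in U^+$ and $g'\notin U^+$ with probability at least $cP(\Omega^+)$. This contradicts (4) for small $\delta$. Hence $|k'-k|<d$. The same argument with $(j,S_1)$ and $\Omega^-$ gives $|j'-j|<d$.

**Step 5.** *No single set function serves both grades.* By Step 4, $j',k'\in J$ and
$$p_{k'}+5d/m<p_h<p_{j'}-5d/m.$$
By (2), we can couple $g\sim P^+$ and $g'\sim P^-$, independently across states, so that they agree outside $S_0$ and $G_{k'}\cap S_0\subseteq G'_{j'}$. As $j'<k'$, this gives $G_{k'}\subseteq G'_{j'}$. By (1) and $\lambda^-\le\lambda^+$,
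$$u_S(g)\ge\lambda^+\ \Longrightarrow\ u_S(g')\ge\lambda^-.$$

With probability at least $1/2$, both $g\in\Omega^+$ and $g'\in\Omega^-$. Independently, with probability at least $c$, the test $\mathcal T_k$ is passed and the test $\mathcal T_j$ is failed. Then $g\in U^+$ and $g'\notin U^-$, so one of the two acts lies in its exceptional set in (4). By (3), that has probability at most $C\delta^{1/4}$. This is a contradiction for small $\delta$. □

**Remark:** Step 3 used only strict preferences of the decision-maker. Every Sugeno preference therefore misses a fixed proportion of these, however it treats the decision-maker's ties.

## 4 FROM NEIGHBORING LEVELS TO DISTANT LEVELS

To show that Theorem 1 is optimal, we must reconcile increasing families attached to different levels. Let $(\xi_s)_{s\in S}$ be independent and uniform on $[0,1]$, and put $E_p=\{s:\xi_s\le p\}$. The level sets of a uniform act have the same joint law as the sets $E_{p_i}$.

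**Definition 6** *Visible conflict and repair cost:* for $0<p<q<1$ and increasing families $\mathcal A,\mathcal B$, let
$$\kappa_{p,q}(\mathcal A,\mathcal B)=P(E_p\in\mathcal A,\ E_q\notin\mathcal B),$$
$$D_{p,q}(\mathcal A,\mathcal B)=\min_{\mathcal U\text{ increasing}}\big[P_p(\mathcal A\setminus\mathcal U)+P_q(\mathcal U\setminus\mathcal B)\big].$$

We bound the second quantity by the first using relative entropy, denoted $\mathrm{KL}$. We need a strong data-processing inequality of the kind introduced by [Ahlswede & Gács 1976].

**Lemma 3** *Let $0<b,t<1$. Let $Y$ be a random subset of a finite set, and let $Y'$ keep each element of $Y$ independently with probability $t$. Then*
$$\mathrm{KL}(Y'\|P_{tb})\le\eta\,\mathrm{KL}(Y\|P_b),\qquad\eta=\frac{\ln(1-tb)}{\ln(1-b)}.$$
*Moreover $\eta\le t$, and $\eta\le\frac12-\frac b8$ when $t=\frac12$.*

*Proof.* Convexity of $-\ln(1-x)$ gives $\eta\le t$. For $t=1/2$, compare the power series of $-(\frac12-\frac b8)\ln(1-b)$ and $-\ln(1-b/2)$. The linear terms agree, and for $r\ge2$ the coefficients satisfy
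$$\frac1{2r}-\frac1{8(r-1)}\ge\frac1{4r}\ge\frac1{r2^r}.$$

For a one-element set, let $F(y)=\eta\,\mathrm{kl}(y,b)-\mathrm{kl}(ty,tb)$, where $\mathrm{kl}$ is the relative entropy of Bernoulli laws. We have $F(0)=F(b)=F'(b)=0$ and
$$F''(y)=\frac{\eta-t+t(1-\eta)y}{y(1-y)(1-ty)}.$$
The numerator is increasing. By Rolle's theorem applied twice, it vanishes at some $y_1\in(0,b)$. On $[y_1,1]$, $F$ is convex with minimum $F(b)=0$. On $[0,y_1]$, it is concave and nonnegative at both ends. So $F\ge0$.

In general, order the elements and use the chain rule. The term for $s$ in $\mathrm{KL}(Y'\|P_{tb})$ conditions $Y'_s$ on $Y'_{<s}$. These two are independent given $Y_{<s}$, so by convexity the term can only increase if we condition on $Y_{<s}$ instead. The one-element case then bounds it by $\eta$ times the corresponding term for $Y$. □

The next proof uses the idea that entropy is convex along an entropy-minimizing interpolation; see [Conforti 2019] and, for graphs, [Samson 2022]. Part (a) is an analogue for product measures of the routing theorem of [Lehman & Ron 2001]. Part (b) is an auxiliary removal estimate, with the explicit dependence on $q-p$ that we need.

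**Lemma 4** *Let $D=D_{p,q}(\mathcal A,\mathcal B)$. Then*

*(a) $D\le P_r(\mathcal A\setminus\mathcal B)$ for every $r\in(p,q)$;*

*(b) $D\le\kappa_{p,q}(\mathcal A,\mathcal B)^{(q-p)/5}$.*

*Proof.* Assume $D>0$. Form a bipartite graph joining $A\in\mathcal A$ to $B\notin\mathcal B$ when $A\subseteq B$, with vertex weights $P_p(A)$ and $P_q(B)$. Every vertex cover has weight at least $D$: take for $\mathcal U$ the increasing family generated by the members of $\mathcal A$ outside the cover. By the max-flow min-cut theorem, there is a flow of value $D$. After normalization, it is a law on pairs $A\subseteq B$ with $A\in\mathcal A$ and $B\notin\mathcal B$, whose marginals satisfy $\alpha\le P_p/D$ and $\beta\le P_q/D$.

Let $\nu$ be the law of $(E_p,E_r,E_q)$. It is a Markov chain, and it is positive on all triples $A\subseteq M\subseteq B$. Among laws on such triples with outer marginals $\alpha,\beta$, choose $\pi$ minimizing $H=\mathrm{KL}(\pi\|\nu)$. Write $H_A$, $H_{AM}$, and so on, for the relative entropies of its marginals. Then $H_A,H_B\le\ln(1/D)$.

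Minimality has two consequences.

- Since $\nu$ is Markov, $H=H_{AM}+H_{MB}-H_M+I_\pi(A;B\mid M)$, where $I_\pi$ is conditional mutual information. Making $A$ and $B$ independent given $M$ removes the last term and preserves the others. Hence $H=H_{AM}+H_{MB}-H_M$.
- By the chain rule, the law of $M$ given $(A,B)$ must be the same as under $\nu$. Thus $H=H_{AB}$, and $M$ contains each element of $B\setminus A$ independently with probability $t=(r-p)/(q-p)$.

Apply Lemma 3 conditionally on $A$, with $Y=B\setminus A$, $Y'=M\setminus A$ and $b=(q-p)/(1-p)$. Apply it also conditionally on $B$, with $Y'=B\setminus M$, $b=(q-p)/q$ and retention probability $1-t$. We obtain
$$H_{AM}-H_A\le\eta(H-H_A),\qquad H_{MB}-H_B\le\eta'(H-H_B),$$
where $\eta,\eta'\le1$ are any upper bounds on the two coefficients. Adding these gives
$$H_M+(1-\eta-\eta')H\le(2-\eta-\eta')\ln(1/D).$$

For (a), take $\eta=t$ and $\eta'=1-t$, so that $H_M\le\ln(1/D)$. Under $\pi$, the set $M$ always lies in $\mathcal A\setminus\mathcal B$. Hence $H_M\ge-\ln P_r(\mathcal A\setminus\mathcal B)$.

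For (b), take $t=1/2$ and $\eta=\eta'=\frac12-\frac{q-p}8$. This gives $H\le\frac5{q-p}\ln(1/D)$. The support of $\pi$ gives $H\ge-\ln\kappa_{p,q}(\mathcal A,\mathcal B)$. □

Part (a) loses no constant factor, so it can be iterated through arbitrarily many levels.

**Proposition 1** *Let $0<q_0<\dots<q_R<1$ have consecutive differences at most $\Delta<1$. For increasing families $\mathcal A_0,\dots,\mathcal A_R$,*
$$D_{q_0,q_R}(\mathcal A_0,\mathcal A_R)\le(1-\Delta)^{-n}\sum_{a=1}^R\kappa_{q_{a-1},q_a}(\mathcal A_{a-1},\mathcal A_a).$$

*Proof.* Consider one step from $p$ to $q$. The event $E_p=E_q$ has probability at least $(1-\Delta)^n$. Given this event, the common set has law $P_r$ with $r=p/(1-q+p)\in(p,q)$. Lemma 4(a) therefore gives $\kappa_{p,q}\ge(1-\Delta)^nD_{p,q}$.

It remains to prove that, for any $p<r<q$,
$$D_{p,q}(\mathcal A,\mathcal C)\le D_{p,r}(\mathcal A,\mathcal B)+D_{r,q}(\mathcal B,\mathcal C).$$
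Let $\mathcal U$ and $\mathcal U'$ attain the two minima on the right. Using a minimizer for $D_{p,q}(\mathcal U,\mathcal U')$, we get
$$D_{p,q}(\mathcal A,\mathcal C)\le P_p(\mathcal A\setminus\mathcal U)+D_{p,q}(\mathcal U,\mathcal U')+P_q(\mathcal U'\setminus\mathcal C).$$
By Lemma 4(a), the middle term is at most $P_r(\mathcal U\setminus\mathcal U')\le P_r(\mathcal U\setminus\mathcal B)+P_r(\mathcal B\setminus\mathcal U')$. □

## 5 APPROXIMATE AXIOMATIZATION OF SUGENO UTILITY

Let $\preceq$ now be any regular preference, with violation rate $\varepsilon$. A *cut* is a set $U=\{g:g\succeq f\}$ with $f\succ x_*$. Its *level* is the least constant act that it contains, and lies in $\{1,\dots,m-1\}$. Put
$$\omega=12\,(\min(m,n)\,\varepsilon)^{1/3}.$$

**Lemma 5** *For each cut $U$ of level $i$, there is an increasing family $\mathcal A_U$ such that $P(U\,\triangle\,\{G_i\in\mathcal A_U\})\le\omega$.*

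*Proof.* Let $\varphi(A)=P(U\mid G_i=A)$ and $\mathcal A_U=\{\varphi\ge1/2\}$. Enlarging $A$ raises the conditional law of $g$ state by state, so $\mathcal A_U$ is increasing. The error to be bounded is $\mathbb E\min(\varphi,1-\varphi)$.

Fix $\tau\in(0,1]$. Put $z=\lceil\tau m/n\rceil$ and $\varepsilon'=m\varepsilon/z$, so that $\varepsilon'\le\min(m,n)\varepsilon/\tau$. There is a consequence $y^-\in[i-z,i-1]$ at which **RDD** fails with probability at most $\varepsilon'$. Indeed, if the interval contains $x_*$ we take $x_*$, and otherwise we average. Likewise, there is a consequence $y^+\in[i,i+z-1]$ at which **RCD** fails with probability at most $\varepsilon'$.

We first approximate $U$, with error at most $\tau+\varepsilon'/\tau$, by an event determined by $g\vee y^-$. If $P(U)\le\tau$, use the empty event. Otherwise, the acts $f\in U$ with $P(g\in U,\ g\prec f)<\tau$ have total probability at least $\tau$. Choose one for which **RDD** fails at $(f,g,y^-)$ with probability at most $\varepsilon'/\tau$, and let $Q=\{g:g\vee y^-\succeq f\}$. Every act in $U\setminus Q$ is strictly below $f$. Every act in $Q\setminus U$ gives a violation of **RDD**. This proves the claimed error bound.

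Dually, $U$ is approximated with the same error by an event determined by $g\wedge y^+$. It is either the set of all acts or $\{g:g\wedge y^+\succ f'\}$, with $f'$ chosen among the highest acts outside $U$.

Now draw $A$ from $P_{p_i}$, and draw $g,g'$ independently given that their level sets at $i$ equal $A$. Put $g''=gAg'$. All three acts are uniform. Except with probability at most $4n(z-1)/m\le4\tau$, neither $g$ nor $g'$ takes a value strictly between $y^-$ and $y^+$. In that case
$$g\vee y^-=g''\vee y^-,\qquad g''\wedge y^+=g'\wedge y^+.$$
Using each of the two approximations twice, we obtain
$$\mathbb E\min(\varphi,1-\varphi)\le2\,\mathbb E\,\varphi(1-\varphi)=P(\mathbf 1_U(g)\ne\mathbf 1_U(g'))\le8\tau+\frac{4\min(m,n)\varepsilon}{\tau^2}.$$
Take $\tau=\omega/12$. If this exceeds $1$ the lemma is trivial, and if it is $0$ we let $\tau$ tend to $0$. □

**Lemma 6** *Let $U'\subseteq U$ be cuts of levels $i'\ge i$. There is an increasing family $\mathcal Z$ such that*
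$$P(g\in U',\ G_{i'}\notin\mathcal Z)+P(g\notin U,\ G_i\in\mathcal Z)\le\rho,$$
*where $\rho=2\omega+\min\big((2\omega)^{1/(5m)},\ 20n\,e^{3n/m}\omega\big)$.*

*Proof.* If $i'=i$, take $\mathcal Z=\mathcal A_U$. Otherwise take a minimizer for $D=D_{p_{i'},p_i}(\mathcal A_{U'},\mathcal A_U)$. By Lemma 5, the left side is at most $2\omega+D$.

Lemma 5 also shows that the visible conflict between the families of any two nested cuts of different levels is at most $2\omega$. Since $p_i-p_{i'}\ge1/m$, Lemma 4(b) gives $D\le(2\omega)^{1/(5m)}$.

For the other bound, descend from $i'$ to $i$ in at most $2n$ steps of at most $\lceil m/(2n)\rceil$ levels. At an intermediate level $y$, use the cut $\{g:g\succeq y\}$. It has level $y$ because the consequences are strictly ranked, and these cuts form a chain between $U'$ and $U$. Proposition 1 applies with $\Delta=\frac1{2n}+\frac1m<\frac23$. As $(1-\Delta)^{-n}\le e^{3n\Delta}\le5e^{3n/m}$, it gives $D\le20n\,e^{3n/m}\omega$. □

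**Theorem 2** *There is an absolute constant $K$ such that, for all $m\ge3$ and $n\ge2$, every regular preference satisfies*
$$\varepsilon(\preceq)\ge\big(\delta(\preceq)/2\big)^{K\Lambda(m,n)}.$$

The proof has four steps. We may assume that $\delta=\delta(\preceq)>0$.

**Step 1.** *Keep few cuts.* Let $T=\lceil4/\delta\rceil$. Arrange the indifference classes in order as consecutive half-open intervals of $(0,1]$, with lengths equal to their probabilities. Mark those containing a multiple of $1/T$, and keep the cuts immediately below and above each marked class, where they exist.

This gives cuts $U_1\supset\dots\supset U_R$ of levels $i_1\le\dots\le i_R$, with $R\le10/\delta$. Let $v_0(g)$ be the number of these cuts containing $g$. Each fiber of $v_0$ is a single indifference class or has probability at most $1/T$. So the preference represented by $v_0$ is within distance $\delta/4$ of $\preceq$.

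**Step 2.** *Make the families nested.* For $a\le b$, let $\mathcal Z_{ab}$ be given by Lemma 6 for $U_b\subseteq U_a$. Put
$$\mathcal V_t=\bigcup_{b\ge t}\ \bigcap_{a\le t}\mathcal Z_{ab},\qquad v(g)=\#\{t:G_{i_t}\in\mathcal V_t\}.$$
These families are increasing, and $\mathcal V_1\supseteq\dots\supseteq\mathcal V_R$.

Suppose that $g$ avoids the exceptional events of Lemma 6 for all pairs $a\le b$. If $g\in U_t$, then $G_{i_t}\in\mathcal Z_{at}$ for every $a\le t$, so $G_{i_t}\in\mathcal V_t$. If $g\notin U_t$, then $G_{i_t}\notin\mathcal Z_{tb}$ for every $b\ge t$, so $G_{i_t}\notin\mathcal V_t$. Hence $P(v\ne v_0)\le R^2\rho$, and the preference $\preceq_v$ represented by $v$ satisfies
$$\operatorname{dist}(\preceq,\preceq_v)\le\delta/4+2R^2\rho.$$

**Step 3.** *Recognize a Sugeno integral.* Discard the indices for which $\mathcal V_t$ is empty or equals $2^S$. This changes $v$ by a constant. If any indices remain, renumber them and put
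$$\mu(x)=\#\{t:i_t\le x\},\qquad\sigma(A)=\#\{t:A\in\mathcal V_t\}.$$
By (1), $u_S(g)\ge t$ if and only if $G_{i_t}\in\mathcal V_t$. So $u_S$ represents $\preceq_v$.

If no index remains, $\preceq_v$ is total indifference. Since $\preceq$ has a cut, $\operatorname{dist}(\preceq,\preceq_v)\ge m^{-n}(1-m^{-n})$. This last number is the distance from total indifference to the Sugeno preference that puts $x^*$ above all other acts and ties the rest.

In either case $\delta\le2\operatorname{dist}(\preceq,\preceq_v)$. It follows that $\rho\ge\delta^3/800$.

**Step 4.** *Conclude.* If $2\omega\le1$, then $\rho\le2(2\omega)^{1/(5m)}$. Also $\rho\le22n\,e^{3n/m}\omega$. Thus, in all cases,
$$2\omega\ge(\delta^3/1600)^{5m},\qquad\omega\ge c\,\delta^3n^{-1}e^{-3n/m}.$$
Recall that $\varepsilon=\omega^3/(1728\min(m,n))$. For a large enough $K$, the first inequality gives $\varepsilon\ge(\delta/2)^{Km}$. The second gives
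$$\varepsilon\ge c\,\delta^9n^{-4}e^{-9n/m}\ge(\delta/2)^{K(n/m+\ln n)}.\qquad\square$$

Theorems 1 and 2 together give the announced rate.

**Corollary 1** *Fix $0<\delta\le\delta_0$. For $m,n\ge n_0$, the least violation rate of a regular preference at distance at least $\delta$ from all Sugeno preferences is*
$$\exp\left(-\Theta\left(\min\left(m,\ \frac nm+\ln n\right)\right)\right),$$
*with implied constants depending only on $\delta$.*

## 6 FROM DOMINANCE AXIOMS TO AXIOMS ON BETS

One might hope to avoid the exponential loss by choosing better axioms in the same language. The lenient preference rules this out.

**Theorem 3** *Let $m$ be sufficiently large and $n\ge3m^2$. Draw $\ell$ independent uniform acts, and let $\mathcal H$ be the set of acts generated from them and from all constant acts by $\wedge$ and $\vee$. With probability at least $1-C_\ell e^{-m/24}$, the lenient preference coincides on $\mathcal H$ with a Sugeno preference. The constant $C_\ell$ depends only on $\ell$.*

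*Proof.* Here $N=m^2$ and $d=1$. Let the acts be $f^1,\dots,f^\ell$. For a monotone Boolean function $\psi$ of $\ell$ variables, possibly constant, let $\psi_i$ be the event obtained by applying $\psi$ state by state to $F^1_i,\dots,F^\ell_i$. The level set at $i$ of any act in $\mathcal H$ has this form.

Call $(\psi,\psi',y,i)$ an *obstruction* if $y<i$, $\psi_i\subseteq\psi'_y$, $\psi_i\in\mathcal W_i$ and $\psi'_y\notin\mathcal W_y$. If there is none, take $L=X$, $\mu(x)=x$ and
$$\sigma(B)=\max\{i:\psi_i\in\mathcal W_i\text{ and }\psi_i\subseteq B\text{ for some }\psi\}.$$
This function is nondecreasing, with $\sigma(\emptyset)=0$ and $\sigma(S)=m-1$. For $g\in\mathcal H$, we have $\sigma(G_y)\ge y$ if and only if $G_y\in\mathcal W_y$. By (1), $u_S=u$ on $\mathcal H$.

By Lemma 2, an obstruction has $j\le y<i\le k$. The number of candidates is therefore bounded in terms of $\ell$.

Except with probability $2^\ell(1-3^{-\ell})^N$, every subset of the $\ell$ acts is realized by some state, in the sense that its members are at least $k$ there and the other acts are below $j$. In that case $\psi_i\subseteq\psi'_y$ forces $\psi\le\psi'$. Then $\psi_y\subseteq\psi'_y$, so $(\psi,\psi,y,i)$ is also an obstruction. It suffices to bound the probability of these.

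Let $\phi(p)=P_p(\psi=1)$. By Lemma 2, an obstruction requires both $|\psi_i\cap S_0|$ and $|\psi_y\cap S_0|$ to be $N/2+O(\sqrt N)$. If $\phi(p_i)$ or $\phi(p_y)$ lies outside $[1/4,3/4]$, this has probability at most $e^{-cN}$.

Otherwise, use the inequality $p(1-p)\phi'(p)\ge\phi(p)(1-\phi(p))$ for monotone Boolean functions [Moore & Shannon 1956]. It gives $\phi'\ge3/4$ on $[p_i,p_y]$. The binomial variable $|(\psi_y\setminus\psi_i)\cap S_0|$ thus has mean at least $3(i-y)m/4$, while Lemma 2 requires it to be below $(i-y)m/2$. This has probability at most $e^{-m/24}$. Since $N=m^2$, a union bound completes the proof. □

Consequently, take any fixed universal axiom that is written with $\preceq$, $\wedge$, $\vee$, act variables and constant acts, and that holds for all Sugeno preferences. When $n\ge3m^2$, the lenient preference violates it with frequency $O(e^{-m/24})$.

The loss disappears if the observer may offer bets on the level sets of an act. The following condition expresses, in terms of preference, the known equality between the max-min and min-max forms of the Sugeno integral [Marichal 2000].

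**BR** *Bracketing by bets:* for each act $g$, there are $x,y\in X$ such that $xG_xx_*\succeq x^*G_{y+1}y$.

**Proposition 2** *Sugeno preferences satisfy* **BR**. *If a regular preference satisfies* **BR** *for all but a proportion $\beta$ of acts, then $\delta(\preceq)\le2\beta$.*

*Proof.* For a Sugeno preference, the two bets have values $\min(\mu(x),\sigma(G_x))$ and $\max(\mu(y),\sigma(G_{y+1}))$. Let $y$ be the largest consequence with $\sigma(G_y)\ge\mu(y)$. The two values are equal for $x=y$ if $\sigma(G_{y+1})\le\mu(y)$, and for $x=y+1$ otherwise.

For a regular preference, let $[g]$ be the indifference class of $g$, and put $\mu(x)=[x]$ and $\sigma(A)=[x^*Ax_*]$. For all $x,y$, monotonicity places $[g]$ between $[xG_xx_*]$ and $[x^*G_{y+1}y]$.

The same bounds hold for $u_S(g)$. The lower one follows from $[xG_xx_*]\le\min(\mu(x),\sigma(G_x))$. For the upper one, the term of $u_S(g)$ indexed by $z$ is at most $\mu(y)$ if $z\le y$, and at most $\sigma(G_{y+1})$ if $z>y$.

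Hence $u_S(g)=[g]$ whenever **BR** holds at $g$. A random pair contains an exceptional act with probability at most $2\beta$. □

## 7 CONCLUDING REMARKS

For regular preferences and uniform sampling, the representation theorem of Dubois, Prade and Sabbadin has an approximate version. At any small fixed accuracy, the violation rate that it tolerates is $e^{-\Theta(\Lambda)}$. With $m$ close to $\sqrt n$, an observer may therefore check exponentially many random instances, in terms of $\sqrt n$, without exposing a decision-maker who is far from the model. The axiom **BR** is equivalent to **RCD** and **RDD** on regular preferences, yet its violation rate is always at least half the distance. Logically equivalent axiomatizations can thus have very different observational value.

We have not determined the constant in the exponent, or the largest possible $\delta_0$. The results also leave open the corresponding rates for the optimistic and pessimistic possibilistic utilities, whose axioms combine two arbitrary acts.
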